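# Two Unsynchronized Processors Can Destroy the Equilibrium of Simulated Annealing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Parallel simulated annealing saves synchronization by evaluating moves on stale data, on the premise that rare or small errors have little effect. We show that this premise can fail with two processors and no hard constraints. We construct cost functions on $N$ binary variables for which the serial algorithm, at a constant low temperature, reaches nearly minimal cost in polynomial time, while the parallel algorithm settles at a cost higher by $\Omega(N)$. In the first construction the simultaneous moves are uniformly random, and each variable interacts with at most $N^\gamma$ others, for any small fixed $\gamma$. In the second the interactions have bounded degree and strength, and the timing of the processors depends on the state. There, state-dependent errors of size $N^{-A}$, for any prescribed $A$, have the same effect. Consequently, the equilibrium bounds of Durand and White do not hold without their assumption of detailed balance.

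**Keywords:** Parallel simulated annealing; asynchronous Metropolis algorithm; perturbation of Markov chains.

Simulated annealing (SA) is often parallelized by letting several processors evaluate moves at once. A processor then occasionally misjudges the change in cost, because another has just altered the state. Two processors working on a large problem rarely conflict, and it is natural to expect them to behave almost like one.

Durand and White [5] gave this expectation a quantitative form. They bounded the distortion of the equilibrium distribution in terms of the largest error and the diameter of the state space, and they proposed an average-case analysis as the next step. Their proof assumes that the algorithm with errors still satisfies detailed balance. Stale data does not in general preserve this property, so the question remains whether small errors really have small effects.

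This paper answers the question in the negative. Theorem 1 shows that two processors making uniformly random moves can turn a nearly optimal equilibrium into one whose cost is too high by a constant per variable, although only an $O(N^{\gamma-1})$ fraction of their evaluations are wrong. Theorem 2 obtains the same failure on problems of bounded degree, from state-dependent timing or from polynomially small errors. Both theorems concern specially constructed instances at constant temperature. In both, the errors accumulate along routes far longer than the diameter, while energy barriers block the short routes back.

Section 1 fixes notation. Section 2 describes the parallel models and reviews earlier work. Section 3 gives the two constructions, proves the theorems and discusses their limits.

## 1 Serial Annealing

States are vectors $x\in\{0,1\}^N$, and $x^v$ denotes $x$ with variable $v$ flipped. The state space has diameter $N$. For a cost function $E$, write $\Delta E(x,v)=E(x^v)-E(x)$. A step of serial SA at temperature $T$ chooses $v$ uniformly and flips it with probability
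$$\alpha(x,v)=\min(1,e^{-\Delta E(x,v)/T}).$$
Its equilibrium is the Boltzmann distribution $\pi\propto e^{-E/T}$.

We say that $E$ has *degree at most* $D_0$ if it is a sum of terms with values in $[0,D_0]$, each term involves at most $D_0$ variables, and each variable occurs in at most $D_0$ terms.

We use one standard fact about convergence [10]. Suppose that a chain $P$ with stationary law $\nu$ satisfies, for all $f$,
$$\operatorname{Var}_\nu f\le \tau\sum_{x,y}\nu(x)P(x,y)(f(x)-f(y))^2. \tag{1}$$
Then, from any start, its law is pointwise within a factor $1\pm\zeta$ of $\nu$ after time $O(\tau\log(1/\zeta\nu_{\min}))$. This holds for reversible chains that stay put with probability at least $1/2$, and for all chains run in continuous time.

## 2 Parallel Annealing with Stale Data

We consider two forms of parallel execution.

* **Random simultaneous moves.** In each round, each of $p$ processors independently chooses a uniform variable $v$ and accepts it with probability $\alpha(x,v)$, where $x$ is the state at the start of the round. Every accepted variable is then flipped once.
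* **Two processors with state-dependent timing.** Steps are committed one at a time, and each proposes a uniform variable. A step evaluates $\alpha$ either in the current state or in the state before the preceding step. The choice may be random, and may depend on the current state, the preceding move and the proposed variable. This resembles the model of [5], where the law of the stale state depends on the current state and move.

If errors in $\Delta E$ are at most $\delta$ and the perturbed chain satisfies detailed balance, Theorem 2 of [5] places its equilibrium within a factor $e^{\pm2N\delta/T}$ of $\pi$. Without detailed balance, a bound of this form holds with the number of states in place of the diameter [11]. Owen and Horowitz [12] obtain sensitivity exponential in the number of sites in chemical networks with widely separated rates. Single-flip Metropolis rates at fixed temperature with bounded $\Delta E$ have no such separation.

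General perturbation bounds require the error per step to be small compared with the inverse mixing time. Better guarantees are known under Dobrushin's condition or linear-time convergence of marginals [3, 4], and under strong spatial mixing or entropy factorization [9]. On the negative side, partially parallel annealing can miss the optimum in the limit $T\to0$ [7]. De Sa, Olukotun and Ré [4] exhibit bias in a two-variable model with a hard constraint. They also exhibit a severe slowdown caused by two threads, in a model with very large energies and global interactions. In our examples every move changes the cost by a bounded amount, so at fixed $T$ a stale read changes an acceptance probability by only a bounded factor.

The physical ideas we use are old. Local departures from equilibrium can reverse the relative stability of states [8], and can drive motion along an asymmetric track [13]. Our second construction is a Brownian computer in the sense of Bennett [1]. The task here is to realize these mechanisms with the Metropolis rule, bounded energy changes and the errors of two processors.

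## 3 Accumulation of Error

### 3.1 A Cost Function with a Ratchet

Fix $0<\gamma<1/2$, and put $g=\lceil13/\gamma\rceil$ and $D=g+3$. Let $\theta>0$ be a sufficiently small constant depending on $\gamma$, and let $N$ be large. In the estimates of Sections 3.1 and 3.2, the constants $c,C$ and those in $O(\cdot)$ depend on $\gamma$ but not on $\theta$.

Let $w$ be the largest even integer with $Dw^4\le N^\gamma$. Put $m=w^4$ and $n=Dm$. A *block* consists of $D$ groups of $m$ variables. Its *position* $a\in\mathbb Z^D$ records, for each group, the number of ones minus $m/2$. We call three coordinates $X,Y,Z$ and the other $g$ the *gears*. Distances are $\ell^1$ distances.

We build a lattice path $\Gamma=(y_0,\dots,y_\Lambda)$ from the origin by alternating two kinds of piece.

* A *strand* repeats the steps $+X,+X,+X,+Y$ a total of $w^2$ times. Every second strand has all signs reversed.
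* A *connector* moves the gears $w$ steps, along the next edge of a fixed Hamiltonian cycle of the grid $\{0,w,\dots,(w-1)w\}^g$. Two steps $+Z$ are appended to every $(2w^{g-1})$-th connector.

One lap of the cycle takes some number $\lambda$ of steps and raises $Z$ by $w$. The path stops after $\lfloor\theta w^3\rfloor$ laps. Put $s=w/\lambda$. Then $s\le N^{-3}$, $\Lambda$ is polynomial in $N$, and $|Z(y_i)-si|\le2$. Along $\Gamma$ we have $0\le Z\le\theta m$, and the other coordinates are at most $3\sqrt m$ in absolute value.

The path does not come close to itself:
$$|y_i-y_j|<w/4\quad\Longrightarrow\quad |y_i-y_j|=|i-j|. \tag{2}$$
Indeed, the $Z$ coordinate forces $|i-j|<\lambda/2$. Within half a lap, pieces that are neither equal nor consecutive are at distance at least $w$. The union of two consecutive pieces is monotone in each coordinate, which gives (2).

Let $\rho(a)=0$ on $\Gamma$, and let $\rho(a)=\min_{i\text{ even}}|a-y_i|$ elsewhere. The cost of a block is $\rho(a)+u(a)$, where
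$$u(a)=\min_i\left(si/4+|a-y_i|/2\right).$$
The function $u$ is $\frac12$-Lipschitz. It satisfies $u(y_i)=si/4$, by (2) and the bound $s|i-j|\le|y_i-y_j|+4$. Let $E$ be the total cost of $\lfloor N/n\rfloor$ disjoint blocks. Leftover variables do not occur in $E$. Then $\min E=0$ and $|\Delta E|\le3$.

By parity, a unit move that is not along $\Gamma$ changes $\rho$. Thus there are three kinds of move:

* A *level* move goes along $\Gamma$ and has $|\Delta E|=s/4$.
* A *down* move lowers $\rho$ and has $\Delta E\le-1/2$.
* An *up* move raises $\rho$ and has $\Delta E\ge1/2$.

Off $\Gamma$, a step toward a nearest even-indexed point is a down move. At least $(1/2-\theta)m$ variables produce that step.

The following kernel $W_0$ on $\Gamma$ idealizes two simultaneous proposals. From $y_i$, draw two independent uniform directions among the $2D$ available. Add to $y_i$ those that are level moves at $y_i$. Then make uniformly chosen down moves until $\Gamma$ is reached. Define the net flow across the edge $(e,e+1)$ by
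$$b_e=\sum_{i\le e<j}\big(W_0(i,j)-W_0(j,i)\big).$$

**Lemma 1** *For $i<j$, we have $\sum_{i\le e<j}b_e\ge c(j-i)-Cw$.*

**Proof:** The jumps of $W_0$ are bounded, so $b_e$ is bounded. Away from the ends of a strand, $b_e$ has period four. Its sum over a period equals the sum of the mean index displacements from four consecutive points.

After translating, reindexing and possibly negating the coordinates, the points $y_{-2},\dots,y_4$ are
$$(-1,-1),\ (0,-1),\ (0,0),\ (1,0),\ (2,0),\ (3,0),\ (3,1).$$
Up to translation by the period $(3,1)$, two level moves can reach four points off $\Gamma$. The index at which descent then ends is uniform on

* $\{-2,-1\}$, from $(0,-2)$;
* $\{-1,1,2\}$, from $(1,-1)$;
* $\{-2,0\}$, from $(-1,0)$;
* $\{4\}$, from $(3,2)$.

This gives the following mean displacements. The mixed case is counted twice in the total.

| Start | Both forward | Both backward | One of each | Total |
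|---|---|---|---|---|
| $y_0$ | $2$ | $-3/2$ | $2/3$ | $11/6$ |
| $y_1$ | $2$ | $-2$ | $0$ | $0$ |
| $y_2$ | $8/3$ | $-2$ | $0$ | $2/3$ |
| $y_3$ | $1$ | $-2$ | $0$ | $-1$ |

Draws containing at most one level move have mean displacement zero. The sum of $b_e$ over a period is therefore $\frac32(2D)^{-2}>0$. Strands have $4w^2$ steps and connectors at most $w+2$, so the lemma follows. $\Box$

### 3.2 The Effect of Random Simultaneous Moves

**Theorem 1** *Fix $0<\gamma<1/2$. There are constants $c_1,C_1,T_0>0$ such that, for all large $N$, there is a cost function with $\min E=0$ and $|\Delta E|\le3$ which is a sum of terms on disjoint sets of at most $N^\gamma$ variables and has the following properties. For every constant temperature $T\in[1/N,T_0]$, every initial state and every $t\ge N^{C_1}$:*

*(a) after $t$ steps of serial SA, the expected cost is $o(N)$;*

*(b) after $t$ rounds of random simultaneous moves with $2\le p\le N^{1-2\gamma}$ processors, the cost is at least $c_1N$ with probability at least $1-\exp(-N^{\gamma/5})$.*

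**Proof:** Use the function of Section 3.1, and choose $T_0\le1$ with $e^{-1/(2T_0)}\le\theta$. Under either algorithm the position of one block is a Markov chain. We now write $\pi$ for its serial equilibrium, which is proportional to $e^{-(\rho+u)/T}$ times a product of $D$ binomial coefficients.

*The serial chain.* From any position $a$, step toward a nearest even-indexed point until $\Gamma$ is reached, and then follow $\Gamma$ back to $y_0$. Each step of the first part loses at most a factor 2 in the binomials and gains at least $1/\theta$ in the exponential. In the second part, $u$ and $Z$ do not increase, and the other binomials vary by a bounded factor. So $\pi\ge c\pi(a)$ along the whole route, and each step has probability at least $1/N$.

The number of positions and the lengths of the routes are polynomial in $N$. Applying Cauchy–Schwarz along the routes to $\sum_a\pi(a)(f(a)-f(y_0))^2$ gives (1) with polynomial $\tau$. The chain stays put with probability at least $1/2$, and $\log(1/\pi_{\min})$ is polynomial. It therefore converges in polynomial time.

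The binomials are largest at $y_0$, so $\pi(a)\le e^{-(\rho(a)+u(a))}$. There are $(m+1)^D$ positions, so the mean cost of a block is $O(\log m)=o(n)$. This proves (a).

*The parallel chain observed on $\Gamma$.* Let $K$ be the kernel of a round with exactly one proposal in the block, and $Q$ that of a round with at least two. Let $\varepsilon$ be the probability of the second event divided by that of the first. Then $1/N\le\varepsilon\le2N^{-\gamma}$, so $\varepsilon w\le1$. Ignoring rounds that miss the block gives the kernel
$$K'=(K+\varepsilon Q)/(1+\varepsilon).$$
Let $\nu$ be its stationary law.

Put $M=32D$, and use the submultiplicative norm
$$\|A\|=\max_a\sum_b|A(a,b)|\,M^{|b-a|}(2M)^{\rho(b)-\rho(a)}.$$
Under $Q$, there are $j$ proposals with probability at most $N^{-\gamma(j-2)}$. They move the position by at most $j$ and change $\rho$ by at most $2j$. Hence $\|Q\|=O(1)$. Rounds with three or more proposals, or with a repeated variable, contribute $o(1)$ to this norm.

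Let $S$ and $S'$ be $K$ and $K'$ with their rows on $\Gamma$ set to zero. Off $\Gamma$, down moves have probability at least $1/(4D)$ and up moves at most $\theta$. Therefore
$$\|S\|\le1-\frac1{8D}+2M^2\theta\le1-c,\qquad \|S'-S\|=O(\varepsilon).$$
Write $I_\Gamma$ for the diagonal projection onto $\Gamma$. The hitting kernels $H=(I-S)^{-1}I_\Gamma$ and $H'=(I-S')^{-1}I_\Gamma$ have bounded norm, and $\|H'-H\|=O(\varepsilon)$.

The two chains observed on $\Gamma$ have kernels $R=I_\Gamma KH$ and $R'=I_\Gamma K'H'$. The kernel $R$ is reversible for the weights $\pi_i=\pi(y_i)$. Since $\|I_\Gamma K(I-I_\Gamma)\|=O(\theta)$, we have
$$\|R-I_\Gamma KI_\Gamma\|=O(\theta),\qquad (1+\varepsilon)R'=R+\varepsilon W,\qquad \|W-W_0\|=O(\theta). \tag{3}$$
Here the middle equation defines $W=\varepsilon^{-1}I_\Gamma K(H'-H)+I_\Gamma QH'$.

To check the last estimate, note that $H'-H$ has zero rows on $\Gamma$, so $W$ is within $O(\theta)$ of $I_\Gamma QH$. On the set $\{\rho\le4\}$, each direction is proposed with probability $(1+O(\theta))/(2D)$. Level moves are accepted with probability $1-o(1)$, down moves always, and up moves with probability at most $\theta$. Thus $I_\Gamma Q$ is within $O(\theta)$ of the idealized double move, which lands in that set. On the same set, $S$ is within $O(\theta)$ of the idealized descent kernel $S_0$, which gives each down direction probability $1/(2D)$ and never leaves the set. If $H_0$ is the hitting kernel of $S_0$, the identity $H-H_0=(I-S_0)^{-1}(S-S_0)H$ completes the proof of (3).

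*The drift.* Obtain $\tilde R$ from $R'$ by cancelling all jumps of distance at least $w/4$. This alters each row by $O(M^{-w/4})$. By (2), the distance of each remaining jump equals its change in index. Let $\tilde\nu$ be the stationary law of $\tilde R$, and put
$$f_i=\tilde\nu_i/\pi_i,\qquad d_e=f_{e+1}/f_e-1,\qquad G=\max_e|d_e|.$$
We have $\tilde R(i,i\pm1)\ge1/(4D)$ and $\pi_{i+1}/\pi_i=1+O(\theta)$. So neighboring values of $\tilde\nu$, $\pi$ and $f$ differ by factors of at most $4D$, $2$ and $8D$, respectively.

The stationary flow across the edge $(e,e+1)$ is zero. By the reversibility of $R$, this means that
$$\sum_{i\le e<j}\pi_iR(i,j)(f_j-f_i)=\varepsilon\sum_{i\le e<j}\big(\tilde\nu_iW(i,j)-\tilde\nu_jW(j,i)\big), \tag{4}$$
where the sums run over uncancelled pairs. There are at most $\ell$ pairs with $j-i=\ell$. For each of them,
$$\frac{\pi_i|f_j-f_i|}{\tilde\nu_e}\le G\ell(16D)^\ell,\qquad \frac{\tilde\nu_i}{\tilde\nu_e},\ \frac{\tilde\nu_j}{\tilde\nu_e}=1+O\big((G+\theta)\ell(4D)^\ell\big).$$
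By (3), $R(e,e+1)=1/(2D)+O(\theta)$, and $R(i,j)=O(\theta M^{-\ell})$ for $\ell\ge2$. The entries of $W$ are $O(M^{-\ell})$, and those of $W-W_0$ are $O(\theta M^{-\ell})$. Dividing (4) by $\tilde\nu_e$ and summing over $\ell$ gives
$$d_e/(2D)=\varepsilon b_e+O(\theta G+\varepsilon G+\varepsilon\theta).$$
Taking the maximum over $e$ shows that $G=O(\varepsilon)$. Hence $\log(f_{e+1}/f_e)=2D\varepsilon b_e+O(\theta\varepsilon)$.

For $i<j$, the formula for $\pi$ gives $\log(\pi_j/\pi_i)\ge-C-Cs(j-i)/T$, and $s/T\le\varepsilon/N$. Lemma 1 and $\varepsilon w\le1$ now yield
$$\tilde\nu_j/\tilde\nu_i\ge c\,e^{c\varepsilon(j-i)}\qquad(i<j). \tag{5}$$

*Return to the full chain.* By (5), $\tilde\nu_\Lambda\ge c/N$. Since $\Lambda\ge wN^3$, the lower half $\{i\le\Lambda/2\}$ has $\tilde\nu$-mass at most $e^{-w}$. Also, for any function $h$,
$$\sum_i\tilde\nu_i(h_i-h_\Lambda)^2\le C\Lambda^2\sum_e\tilde\nu_e(h_e-h_{e+1})^2,$$
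and $\log(1/\tilde\nu_{\min})=O(\Lambda)$. So $\tilde R$, run in continuous time, is within $e^{-w}$ of $\tilde\nu$ after a polynomial time. The probability that a jump is cancelled during this time is at most $e^{-w}$.

Thus $R'$ is within $2e^{-w}$ of $\tilde\nu$ in total variation at that time, from every start. So is its stationary law $\nu(\cdot\mid\Gamma)$. It also follows that $R'$ hits $y_\Lambda$ in polynomial expected time.

Starting from $y_i$, the expected numbers of visits up to the next return to $\Gamma$ form row $y_i$ of $K'(I-S')^{-1}$. This kernel has bounded norm, and $\nu$ is the sum of these rows with weights $\nu(y_i)$. In particular, excursions have bounded mean length, $\nu(\Gamma)\ge c$, and $\nu(y_\Lambda)\ge c/N$.

Call a position *low* if its cost is below $s\Lambda/16$. Low positions are at distance at least $s\Lambda/8\ge w$ from the upper half of $\Gamma$. The norm bound therefore gives $\nu(\text{low})=O(e^{-w})$. A block started at $y_\Lambda$ is consequently low at any given later round with probability at most
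$$\nu(\text{low})/\nu(y_\Lambda)=O(Ne^{-w}).$$

Off $\Gamma$, the function $\rho$ has drift at most $-c$ under $K'$. A round touches the block with probability at least $1/N$. So, from any start, the block reaches $y_\Lambda$ in a polynomial expected number of rounds. By repeated trials, it does so within $N^{C_1}$ rounds except with probability $e^{-N}$. Finally $s\Lambda\ge\theta m/2$, and a union bound over the blocks proves (b) with $c_1=\theta/(64D)$. $\Box$

### 3.3 A Cost Function of Bounded Degree

The ratchet depends on exact counts of many variables. To obtain bounded degree we build a different machine, which tolerates a constant density of thermally flipped variables. Notation from Sections 3.1 and 3.2 is now released. Fix an integer $r\ge4$. Constants $C$ depend only on $r$, and $k$ is a large integer.

**A network of switches.** There is a *place* $(\ell,j)$ for each $1\le\ell\le r+1$ and $1\le j\le k$. We call $j$ its column. Places with $\ell=r+1$ are *slots*.

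For $\ell\le r$, the inputs of $p=(\ell,j)$ are those of $(\ell,j-1)$ and $(\ell-1,j)$ that exist, and its value is $\mu_p=\binom{j+\ell-1}{\ell}$. Slot $j$ has the single input $(r,j)$ and the same value as that input. By Pascal's rule, each value exceeds the sum of the input values by 0 or 1.

Each place $p$ has a *gate*, in the same column, which *covers* $p$ and its inputs. Two gates *conflict* if they cover a common place. Places and gates are *switches*. A setting $z$ assigns 0 or 1 to each switch, where 1 means full or open. It is *proper* if no two conflicting gates are open.

A place is *enabled* if an open gate covers it. The gate of $p$ is enabled if $p$ is empty and its inputs are all full, or if $p$ is full and its inputs are all empty. Whether switch $i$ is enabled thus depends on a set $\mathcal N_i$ of at most three other switches.

Let $\varphi(z)$ be the sum of $\mu_p$ over places whose gate is open, plus the sum of $\mu_p$ over full places covered by no open gate. Any flip changes $\varphi$ by at most $3\mu_{\max}$. Flipping an enabled switch between two proper settings changes it by at most 1.

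**Barriers.** Let $q$ be a large odd constant. Give each switch a level $a_i\in\{0,\dots,q\}$, and put $z_i=\mathbf 1\{a_i>q/2\}$ and $w_i=\min(a_i,q-a_i)$. Define
$$b_i=\begin{cases}\min(w_i,\max_{i'\in\mathcal N_i}w_{i'})&\text{if $z$ enables } i,\\ w_i&\text{otherwise.}\end{cases}$$
A *unit step* changes one level by 1. It changes each $b_i$ by at most 1. Indeed, $z_{i'}$ can change only when $w_{i'}$ has its maximal value $(q-1)/2$, and for $i'\in\mathcal N_i$ the two cases then agree.

Put $h=2^{r+1}$. Let $h_i$ be $1$ for slots, $h+1$ for other places and $h+2$ for gates. For $0\le s\le s^*=h/\mu_{\max}$, define
$$V(a)=\sum_i\big(b_i+\mathbf 1\{w_i>0\}+h_iz_i\big)+C_0\sum_{\{i,i'\}\text{ conflicting}}\min(a_i,a_{i'}),$$
$$V_s(a)=V(a)-s\varphi(z).$$
Choose the integer $C_0$ to exceed by at least 1 the largest change that a unit step can make in the rest of $V_s$. Let $L$ bound the sum of the absolute changes of all terms of $V_s$ in a unit step. Both constants can be chosen to depend only on $r$.

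Call $a$ *clean* if each slot has level 0 or $q$ and all other levels are 0. Call it *critical* if two conflicting gates both have level at least $(q-1)/2$, or if a switch that is not enabled has $w_i=(q-1)/2$. A *route* is a sequence of at most $Cqk^r$ unit steps along which $V_s$ never exceeds its initial value by more than $C$, and at most $C$ levels differ from their initial values at any time.

**Lemma 2** *For $0\le s\le s^*$ the following hold.*

*(a) From every $a$ that is not clean, some route lowers $V_s$ by at least 1.*

*(b) From a clean $a$, any empty slot can be filled by a route with no other net effect.*

*(c) If $a$ is critical, setting one suitable level to 0 lowers $V_s$ by at least $(q-1)/2-L$. Otherwise, every unit step changes $\varphi$ by at most 1.*

**Proof:** Suppose all levels are 0 or $q$. An enabled flip between proper settings can then be made in $q$ unit steps, during which all $b_i$ and all conflict terms vanish. If the gate of $p$ is open, we may empty the inputs, fill $p$ and close the gate. Call this *completing* the gate.

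Suppose all gates are closed, $\ell\le r$, and all places up to $(\ell,j)$ in lexicographic order are empty. To fill $(\ell,j)$, recursively fill $(\ell,j-1)$ and then $(\ell-1,j)$, where these exist. Then open the gate of $(\ell,j)$ and complete it. By induction this takes $O(k^\ell)$ flips, has at most $\ell$ additional full places at any time, and has no other net effect. It is therefore a route. One more gate fills a slot, proving (b).

For (a), use the first case that applies.

1. Two conflicting gates have positive levels. Lower the smaller level by 1. This gains at least 1 by the choice of $C_0$.
2. Some $w_i$ is positive. Move $a_i$ to $qz_i$. No term increases, and one indicator drops.
3. A gate is open. Complete it. This preserves $\varphi$, removes a cost $h+2$ and adds at most $h+1$.
4. A place other than a slot is full. Empty the lexicographically first such place $p$ by reversing the filling procedure. This gains $h+1-s\mu_p\ge1$.

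For (c), in the first kind of critical configuration lower the smaller of the two levels to 0, gaining at least 1 per step. In the second kind lower $a_i$ to 0. After at most one step, which costs at most $L$, the setting $z$ stays fixed. Then $b_i$ falls from $(q-1)/2$ to 0 and no term increases. Finally, if $a$ is not critical, a unit step that changes $z$ flips an enabled switch between proper settings. $\Box$

**The cost function.** Let $m$ be the least odd integer above $\log k$. Take a 4-regular graph on $m$ vertices in which every set $U$ of at most $m/2$ vertices has at least $c_0|U|$ outgoing edges. Such graphs exist for an absolute constant $c_0>0$ [6].

Each switch receives $q$ copies of this graph, called *cells*, with a binary variable at every vertex. This uses $n=2(r+1)kqm$ variables. Let $a_i(x,u)$ count the cells of switch $i$ that have value 1 at vertex $u$. Put
$$E(x)=J\sum_{\text{cells }c}\operatorname{cut}(x_c)+\sum_uV(a(x,u)), \tag{6}$$
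where $\operatorname{cut}$ counts edges whose endpoints disagree, and $J$ is a fixed integer with $J>L$ and $Jc_0\ge L+1$. This function is integer valued and has minimum 0. Its degree is bounded in terms of $r$ and $q$.

Let $a_i(x)$ count the cells of switch $i$ whose majority value is 1. We apply $\varphi$ and the words clean and critical to $x$ through $a(x)$. Put
$$E_s=E-ms\varphi,\qquad \nu_s\propto e^{-\beta E_s}.$$
Let $\rho_c$ be the size of the minority in cell $c$. By the choice of $J$,
$$\text{setting all of cell $c$ to its majority value lowers $E_s$ by at least }\rho_c. \tag{7}$$

### 3.4 Bounds on the Tilted Equilibria

We write $\operatorname{Var}_i$ for the variance in coordinate $i$ conditional on all others, and similarly for a cell. The next lemma is a version of the standard cutwidth bound [2].

**Lemma 3** *Let $\nu$, on a product of $d$ finite sets, be proportional to a product measure times $\exp(-\sum_\sigma\psi_\sigma)$. Suppose that each $\psi_\sigma$ depends on an interval of coordinates, and that for every $i$ the oscillations of the terms whose intervals contain $i$ sum to at most $W$. Then*
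$$\operatorname{Var}_\nu f\le de^{4W}\sum_i\nu(\operatorname{Var}_if).$$

**Proof:** Write the variance as $\frac12\sum_{x,y}\nu(x)\nu(y)(f(x)-f(y))^2$. Change $x$ into $y$ one coordinate at a time and apply Cauchy–Schwarz. At step $i$, put $z=(y_{<i},x_{\ge i})$ and $\bar z=(x_{<i},y_{\ge i})$. Then $\nu(x)\nu(y)\le e^{2W}\nu(z)\nu(\bar z)$, and the step replaces $z_i$ by $\bar z_i$. Summing over $\bar z$ leaves the marginal law of coordinate $i$, which is at most $e^{2W}$ times its conditional law given the rest of $z$. $\Box$

**Lemma 4** *There is a constant $B$, depending on $r$ but not on $q$, with the following property. For all large odd $q$, all $\beta\ge\beta_0(r,q)$, all large $k$ and all $0\le s\le s^*$:*

*(a) $\operatorname{Var}_{\nu_s}f\le e^{B\beta m}\sum_v\nu_s(\operatorname{Var}_vf)$ for every $f$;*

*(b) $\nu_s(\text{critical})\le e^{-\beta qm/4}$;*

*(c) $\nu_{s^*}(E\ge mk/2)\ge2/3$.*

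**Proof:** Write $\nu=\nu_s$, and index the terms of $V$ by $\sigma$. Then
$$E_s(x)=J\sum_c\operatorname{cut}(x_c)+mV_s(a(x))+\sum_\sigma e_\sigma(x). \tag{8}$$
Here $e_\sigma$ depends only on the cells occurring in term $\sigma$, and $|e_\sigma|\le L\sum\rho_c$, summed over those cells. Each term involves at most four switches, lying in two adjacent columns.

Call $x$ *pure* if $\rho_c\le\eta m$ for all $c$. Choose $\eta=\eta(r,q)<1/2$ so small that the following holds for pure $x$: the sum of $|e_\sigma|$ over the terms meeting one column, or meeting any $C$ switches as in the definition of a route, is at most $m/4$.

Let $\operatorname{poly}(k)$ denote quantities bounded by $k^C$ times a constant depending on $q$ and $r$. Since $m\ge\log k$, we may choose $\beta_0$ so that $2^m\operatorname{poly}(k)\le e^{\beta\eta m/2}$ for each such quantity below.

*Lifting routes.* Put $\mathcal D(f)=\sum_c\nu(\operatorname{Var}_cf)$. If $x^c$ denotes $x$ with cell $c$ complemented, then
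$$\sum_x\min(\nu(x),\nu(x^c))(f(x)-f(x^c))^2\le4\nu(\operatorname{Var}_cf).$$
Starting at a pure $x$, follow a route from Lemma 2 by complementing one cell per unit step, and call the endpoint $x'$. Complementing preserves cuts and purity. A switch that returns to its initial level, which is then 0 or $q$, has its cells restored exactly. So each state on the lifted route differs from $x$ in at most $C$ switches.

This has two consequences. By (8), the change in $E_s$ at any point of the route is within $m/2$ of $m$ times the change in $V_s$. Also, each state lies on the routes of at most $\operatorname{poly}(k)$ starting points. For any family of these routes with distinct starting points, Cauchy–Schwarz gives
$$\sum_x\nu(x)(f(x)-f(x'))^2\le e^{C\beta m}\mathcal D(f). \tag{9}$$

*Atypical states.* Let $\Omega$ be the set of pure, clean states. If $x$ is pure but not clean, Lemma 2(a) gives $\nu(x)\le e^{-\beta m/2}\nu(x')$. By (9), these states contribute at most
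$$\operatorname{poly}(k)e^{-\beta m/2}\nu(f^2)+e^{C\beta m}\mathcal D(f)$$
to $\nu(f^2)$. By (7), the event $\rho_c>\eta m$ has probability at most $\zeta=2^me^{-\beta\eta m}$ given all other cells. It therefore contributes at most $2\nu(\operatorname{Var}_cf)+2\zeta\nu(f^2)$. Summing over cells,
$$\nu(f^2\mathbf 1_{\Omega^c})\le\tfrac14\nu(f^2)+e^{C\beta m}\mathcal D(f). \tag{10}$$

*Typical states.* The set $\Omega$ is a product space. Its coordinates are the minority set of each cell and one bit for each slot. On $\Omega$, the first two terms of (8) are sums of functions of single coordinates. If the coordinates are ordered by column, Lemma 3 applies to $\nu(\cdot\mid\Omega)$ with $W\le\beta m$.

After multiplication by $\nu(\Omega)$, the conditional variance term for the minority set of $c$ is at most $\nu(\operatorname{Var}_cf)$. The term for a slot bit is bounded by (9) and Lemma 2(b). Thus, if $f$ has mean zero on $\Omega$, then $\nu(f^2\mathbf 1_\Omega)\le e^{C\beta m}\mathcal D(f)$. Together with (10), this gives $\operatorname{Var}_\nu f\le e^{C\beta m}\mathcal D(f)$ for every $f$.

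With all other cells fixed, $\beta E_s$ has oscillation at most $C\beta m$ on one cell. Lemma 3 with a single term then gives $\mathcal D(f)\le e^{C\beta m}\sum_v\nu(\operatorname{Var}_vf)$. None of these exponents depends on $q$, which proves (a).

*Critical states.* Take the switch $i$ supplied by Lemma 2(c). Set every cell of $i$, and of the switches sharing a term of $V$ with $i$, to its majority value. Then set the cells of $i$ to zero. By (7) and Lemma 2(c), $E_s$ falls by at least $m((q-1)/2-L)$. Each resulting state has at most $Ck2^{Cqm}$ preimages. This proves (b) for large $q$ and $\beta_0$.

*Full slots.* Taking $f=1$ in (10) gives $\nu(\Omega)\ge3/4$. A slot $p$ in a column $j\ge k/2$ has $s^*\mu_p\ge h(j/k)^r\ge2$. On $\Omega$, filling this slot is injective and lowers $E_{s^*}$ by at least $m/2$. So all these slots are full with $\nu_{s^*}$-probability at least $3/4-ke^{-\beta m/2}\ge2/3$. In that event, (7) gives $E(x)\ge mV(a(x))\ge mk/2$. $\Box$

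### 3.5 The Effect of Small Errors at Bounded Degree

**Theorem 2** *For every integer $A\ge3$ there are positive constants $D_0,c_2,C_2$ and $T_0\le c_2/2$, and cost functions on $N$ variables of degree at most $D_0$ and minimum 0, with the following properties. For each fixed $0<T\le T_0$ and all large $N$:*

*(a) serial SA has expected cost at most $TN$ after any $t\ge N^{C_2/T}$ steps, from any initial state;*

*(b) there are state-dependent errors $|e(x,v)|\le N^{-A}$ such that the Metropolis chain using $\Delta E(x,v)+e(x,v)$ has equilibrium average cost at least $c_2N$;*

*(c) for some state-dependent timing, two processors evaluating $\Delta E$ exactly on the states they read have long-run average cost at least $c_2N$.*

**Proof:** Take $r=A+1$, a large odd $q\ge4(B+3)$, and $T_0\le1/(2\beta_0)$. Use (6) with the largest $k$ for which $n\le N/2$. Then $n\ge N/4$. The other variables do not occur in $E$ and are given no errors. We ignore them, so all chains below stay put with probability at least $1/2$.

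A Metropolis flip is at least as likely as a flip made by resampling from the conditional law. Hence Lemma 4(a) and (1) show that the Metropolis chain for $\nu_s$ is pointwise within a factor $1\pm1/k$ of $\nu_s$ after
$$t_1=\lceil e^{(B+1)\beta m}\rceil$$
steps. Take $s=0$ and $\beta=1/T$. Since $\min E=0$, the Boltzmann average of $E$ is at most $T$ times the entropy, and so at most $Tn\log2$. This proves (a).

*Time-dependent errors.* Put $\delta_0=ms^*=O(mk^{-r})$, and now take $\beta=(1-\delta_0)/T$. Consider an ideal process that runs the Metropolis chain for $\nu_s$ for $t_1$ steps at each of the values $s=is^*/k^2$, for $i=0,\dots,k^2$. It then continues at $s^*$ for $k^3t_1$ more steps.

Since $s^*\varphi\le Ck$, consecutive measures $\nu_s$ are within a factor $e$ of each other. From any start, the law at every time after the first stage is therefore at most $2e$ times the current $\nu_s$. By Lemma 4(b), a critical state occurs after the first stage with probability
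$$O(k^3t_1e^{-\beta qm/4})=o(1).$$

Define the actual process by using, at temperature $T$, the perceived change
$$\Delta E'=(1-\delta_0)(\Delta E-\psi),$$
where $\psi$ is $ms\,\Delta\varphi$ truncated to $[-\delta_0,\delta_0]$. There is no truncation in the first stage. By Lemma 2(c), there is none at a state that is not critical. The actual and ideal processes can thus be coupled to agree with probability $1-o(1)$. By Lemma 4(c), the actual process spends an expected fraction at least $1/2$ of its time in $\{E\ge mk/2\}$, whatever its initial state.

Since $\Delta E$ is bounded and $N=O(k\log k)$, we have $|\Delta E'-\Delta E|\le C\delta_0\le N^{-A}$. Since $\Delta E$ is an integer, the acceptance probabilities $\alpha_t$ of this process also satisfy
$$\alpha_t\ge\alpha\ \text{ if }\Delta E>0,\qquad \alpha_t=\alpha=1\ \text{ if }\Delta E<0. \tag{11}$$

*Removing the dependence on time.* Start the process from a law that is invariant under one complete run. Let $\mu_t$ be its law before step $t$, and let $\nu'$ be the average of $\mu_t$ over the run. Define
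$$\alpha'(x,v)=\sum_t\mu_t(x)\alpha_t(x,v)\Big/\sum_t\mu_t(x).$$
Averaging the one-step evolution equations shows that $\nu'$ is stationary for the irreducible chain with acceptance probabilities $\alpha'$. Each $\alpha'(x,v)$ is an average of the $\alpha_t(x,v)$. It therefore satisfies (11), and by continuity it arises from an error of size at most $N^{-A}$. Finally,
$$\nu'(E)\ge\frac{mk}4\ge\frac{N}{32(r+1)q}=c_2N.$$
This proves (b), after reducing $T_0$ to at most $c_2/2$.

*Producing the errors with two processors.* For each $(x,v)$ with $\alpha'\ne\alpha$, choose a neighbor $u$ of $v$ in its cell as follows. If $\Delta E(x,v)>0$, take one that agrees with $v$. If $\Delta E(x,v)=0$, take one that disagrees. Such neighbors exist because $J>L$.

Flipping $u$ changes $\Delta E(x,v)$ by $-2J$ in the first case and by $2J$ in the second. By (11), $\alpha(x^u,v)-\alpha(x,v)$ has the same sign as $\alpha'(x,v)-\alpha(x,v)$. Its magnitude is bounded below by a positive constant depending on $T$.

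Put $F(x,u)=\nu'(x^u)\alpha'(x^u,u)/N$. Stationarity gives $\nu'(x^u)\ge\nu'(x)\alpha'(x,u)/N$. So $F(x,u)\ge c_T\nu'(x)/N^2$ for a constant $c_T>0$. Consequently
$$\kappa(x,v)=\frac{\nu'(x)\,\big(\alpha'(x,v)-\alpha(x,v)\big)}{F(x,u)\,\big(\alpha(x^u,v)-\alpha(x,v)\big)}$$
is nonnegative and $O(N^{2-A})$. For large $N$ it is a probability.

The timing rule is this. If $v$ is proposed in state $x$, and the preceding step flipped the chosen neighbor $u$, read the previous state $x^u$ with probability $\kappa(x,v)$. In every other case read the current state.

The state together with the variable flipped in the preceding step, if any, is a Markov chain. Give mass $F(x,u)$ to each pair $(x,u)$, and the remainder of $\nu'(x)$ to $(x,\text{none})$. This remainder is nonnegative because $\nu'$ is stationary for $\alpha'$. Under this law, the probability of being at $x$ and flipping $v$ is
$$\frac1N\Big[\nu'(x)\alpha(x,v)+\kappa(x,v)F(x,u)\big(\alpha(x^u,v)-\alpha(x,v)\big)\Big]=\frac{\nu'(x)\alpha'(x,v)}N=F(x^v,v).$$
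The law is therefore stationary. All acceptance probabilities are positive, so there is only one closed class. The long-run average cost is $\nu'(E)$, which proves (c). $\Box$

### 3.6 Discussion

For the errors of Theorem 2(b), the factor $e^{2N\delta/T}$ tends to 1. If the bound of [5] applied, the two equilibria would be asymptotically identical. Their average costs in fact differ by $\Omega(N)$. Detailed balance is thus essential to Theorem 2 of [5] and to the bound on average energy derived from it. Replacing the diameter by any fixed power of it does not repair these bounds.

Passing to the average error does not help either. In Theorem 1, an evaluation can be wrong only if another proposal in the same round falls in the same block. With two processors the mean absolute error is $O(N^{\gamma-1})$. At fixed temperature the ratio of mean error to temperature, which [5] singles out, therefore tends to zero while the algorithm fails.

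The results have limits. The instances are designed to fail, and they do not contradict experiments in which temporary errors are harmless. Their serial convergence times are polynomials of high degree, which is consistent with the guarantees cited in Section 2. We have not treated varying temperature, and Theorem 1 says nothing about $T<1/N$. Finally, Theorem 1 uses unbounded degree and Theorem 2 uses state-dependent timing. We have not proved that uniformly random simultaneous moves can fail on problems of bounded degree at fixed temperature.

## 4 Conclusion

We have shown that the distortion caused by stale data is not controlled by the size of the errors, their frequency and the diameter of the state space. At constant temperature, two processors making random simultaneous moves can raise the cost by a constant per variable on a problem that one processor nearly solves in polynomial time. With state-dependent timing, the same loss occurs for interactions of bounded degree and strength. A guarantee for parallel annealing must therefore use more information about the cost function than bounded energy changes and polynomial serial convergence.
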